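# On the Reduced Strategy Space: the Sizes of Saturated Ensembles

Claude

*Autonomous unpublished manuscript*

*The reduced strategy space of the minority game with memory $M$ rests on an ensemble of mutually uncorrelated strategies to which no further one can be added. We ask how many elements such a saturated ensemble, that is, a maximal partial Hadamard matrix with $2^M$ columns, can have. For all sufficiently large $M$, we prove that a size $k$ with $50\le k\le 2^M$ occurs if and only if $2^M-k$ is none of $1,\dots,7,9,10,11,13$. The exceptions come from the classification of unimodular lattices. We also prove that, for large $M$, the smallest saturated ensemble has between 8 and 16 elements, and exactly 8 if $M\equiv3\pmod 6$.*

In the minority game, a strategy prescribes one of two sides for each of the $n=2^M$ possible histories. Challet and Zhang [1] call two strategies uncorrelated when they disagree on exactly half of the histories. To count the strategies that are significantly different, they build an ensemble $U_M$ of $2^M$ mutually uncorrelated strategies and show in their appendix that nothing can be added to it. This ensemble and its opposite form the reduced strategy space, on which the crowd-anticrowd theory is based [2]. An ensemble to which nothing can be added need not be a largest one, however. If uncorrelated strategies are collected one after the other until none is left, at which sizes can the collection stop?

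Let us write the two sides as $\pm1$. An *ensemble* of size $k$ is then a $k\times n$ matrix $A$ with entries $\pm1$ and $AA^T=nI$. It is *saturated* if $\ker A$ contains no strategy, and its *defect* is $r=n-k$. The ensembles of defect zero are the Hadamard matrices. Verheiden [3], following Hall [4], proved that an ensemble of defect at most 7 can be completed to a Hadamard matrix. Beder [5] conjectured that every ensemble can be completed when $n=2^M$. Bulutoglu and Kaziska [6] refuted this with a saturated $13\times32$ matrix found by computer, and tabulated the sizes they met for $n\le64$. The searches of Álvarez et al. [7] give sizes 18 and 24 for $n=32$. Recent asymptotic work such as [8] concerns the largest size for general $n$. To our knowledge, no description of the possible sizes has been given or conjectured.

Here we prove three statements. Let

$$E=\{1,2,3,4,5,6,7,9,10,11,13\}.$$

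**(i)** *For every $M\ge2$, no saturated ensemble has its defect in $E$.*

**(ii)** *For every sufficiently large $M$, each $k$ such that $50\le k\le2^M$ and $2^M-k\notin E$ is the size of a saturated ensemble.*

**(iii)** *For every sufficiently large $M$, the smallest saturated ensemble has at least 8 and at most 16 elements. It has exactly 8 if moreover $M\equiv3\pmod6$.*

Sections I and II prove (iii), section III proves (i), and sections IV and V prove (ii). No computer calculation is used.

## I. Locked ensembles

Let us begin with eight strategies of memory 9. Let $\mathbf 1,h_1,\dots,h_7$ be the columns of a normalized Hadamard matrix of order 8, and let $J$ be the all-ones matrix. Form $A$ by taking the column $\mathbf 1$ once, each $h_i$ 57 times, and each column of $J-2I$ 14 times. There are 512 columns, and

$$AA^T=J+57(8I-J)+14(4J+4I)=512\,I .$$

The sum of the eight rows has one entry equal to 8, and all its other entries are 0 or 6. Its scalar product with any strategy is therefore nonzero modulo 3, so $A$ is saturated.

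More generally, let $(p,t)$ be $(3,1)$ or $(5,3)$. We say that $A$ is *locked modulo $p$* if an integer combination of its rows is congruent modulo $p$ to $(1,\dots,1,0,\dots,0)$, with $t$ ones. A sum of $t$ signs is never a multiple of $p$, hence a locked ensemble is saturated. We show the following.

*Let $k$ be fixed and $M$ large enough. An ensemble of size $k$ locked modulo 5 exists if $k\ge50$. One locked modulo 3 exists if $k\ge8$ and $k\equiv2^M\pmod9$.*

We first choose $t$ special columns $c_1,\dots,c_t\in\{\pm1\}^k$ whose sum $u$ has $\alpha$ entries equal to 3 and $\beta=k-\alpha$ entries equal to 1, and such that

$$u\cdot c_j\equiv n \pmod p,\qquad u\cdot u\equiv tn\pmod{p^2}.\tag{1}$$

For $p=3$, take $c_1=\mathbf 1$. For $p=5$, choose $0\le\alpha\le24$ with $k+8\alpha\equiv3n\pmod{25}$, which gives the second congruence. Since $\beta\ge26$, it is a sum of three nonnegative integers $\beta_1,\beta_2,\beta_3$ congruent to each other modulo 5. Let $c_j$ have $\beta_j$ entries $-1$, in disjoint places. The three numbers $u\cdot c_j=3\alpha+\beta-2\beta_j$ are congruent modulo 5 and add up to $u\cdot u$, which gives the first congruence. These choices depend only on $k$ and on $n$ modulo $p^2$.

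The other columns are taken from

$$\mathcal C=\{c\in\{\pm1\}^k:\ u\cdot c\equiv0\pmod p\}.$$

Since $n$ is invertible modulo $p$, we obtain a locked ensemble as soon as the multiplicities $n_c$ are nonnegative integers satisfying

$$\sum_{c\in\mathcal C}n_c\,cc^T=nI-\sum_{j=1}^tc_jc_j^T.\tag{2}$$

As in the existence theory of designs [9], we combine a solution in integers of arbitrary sign with a positive solution of a simpler equation. Appendix A shows that (2) has an integer solution whenever $4\mid n$ and (1) holds.

For the positive solution, we construct a random $c\in\mathcal C$ with uncorrelated entries. Draw the $\alpha$ entries where $u$ equals 3 independently and uniformly. The sum of the $\beta$ other entries must then lie in a progression of step $2p$, restricted to $[-\beta,\beta]$. Consider the laws of mean zero on this set.

- The law carried by the values nearest to zero on either side has variance at most $p^2<\beta$ if $k>8$, and variance zero if $k=8$.
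- The law carried by the two extreme values has variance at least $(\beta-2p+2)^2>\beta$.

By perturbing and mixing these two laws, one gets a rational law of mean zero and variance $\beta$ that charges every allowed value. Draw the sum from this law and arrange the $\beta$ signs uniformly. Conditionally on the first $\alpha$ entries, these signs have zero mean and zero pair correlations. Clearing denominators gives positive integers $\nu_c$ and $D$ such that

$$\sum_{c\in\mathcal C}\nu_c\,cc^T=DI .$$

In each of the finitely many relevant classes of $n$ modulo $4p^2D$, fix one value $n_0$ and one integer solution of (2). Adding $(n-n_0)\nu_c/D$ to it gives a solution for $n$, which is positive when $n$ is large. This proves the claim.

For large $M$, the lock modulo 3 thus provides saturated ensembles of the following sizes.

| $M \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
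| $k$ | 10 | 11 | 13 | 8 | 16 | 14 |

## II. Seven strategies are not enough

Suppose that some $k\le7$ is the size of a saturated ensemble $A$ for infinitely many $M$. Let $n_c$ be the number of columns equal to $c$. Along a subsequence, each $n_c$ either is constant or tends to infinity, in which case we call $c$ *frequent*. We may also assume that $n_c/n$ tends to a probability $\mu(c)$. Then $\sum_c\mu(c)\,cc^T=I$, so the frequent columns generate a sublattice $\Gamma$ of finite index in $\mathbb Z^k$.

To reach a contradiction, it is enough to find, for large $M$, a strategy $x$ with $Ax\in2\Gamma$. Indeed, this property survives any change of signs on the frequent columns. We can thus arrange that the signs given to the copies of each frequent $c$ add up to 0 or 1. Now $Ax$ is bounded independently of $M$, so $Ax=2\sum b_cc$, where the sum runs over the frequent columns and the $b_c$ are bounded integers. Reversing $|b_c|$ suitable signs for each $c$, which is possible for large $M$, gives $Ax=0$.

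A character of $\mathbb Z^k/\Gamma$ is a vector $\theta\in(\mathbb R/\mathbb Z)^k$ such that $\theta\cdot c=0$ for all frequent $c$. Appendix B shows that there is at most one pair $\pm\theta$ of nonzero characters of odd order. Such a $\theta$ has six entries $\pm1/3$, and its seventh entry, if any, vanishes.

Take for $x$ the $i$-th row of $A$, so that $Ax/2=2^{M-1}e_i$. For large $M$, the characters whose order is a power of two vanish on this vector. So do those of odd order, if there is no such $\theta$ or if $\theta_i=0$. In these cases $Ax\in2\Gamma$.

There remains the case $k=6$ where, after changing the signs of some rows, $\theta=\mathbf 1/3$. The frequent columns are then $\pm\mathbf 1$ or have sum zero. Any two vectors $b\ne\pm c$ of this kind satisfy $|b\cdot c|\le2$. Since $\sum_c\mu(c)(b\cdot c)^2=6$, every such $b$ is frequent up to sign. Hence $\Gamma$ contains $\mathbf 1$, all $2(e_i-e_j)$, and $2(e_1+e_2+e_3)$. It therefore contains every integer vector whose entries have the same parity and whose sum is a multiple of 3.

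For any strategy $x$, the vector $Ax/2$ differs from $(n/2)e_1$ by a signed sum of columns, so its entries have the same parity. Let $a_j$ be the sum of the $j$-th column, and choose $x_j\equiv a_j\pmod3$ whenever $3\nmid a_j$. Then

$$\mathbf 1\cdot Ax\equiv\sum_ja_j^2=6n\equiv0\pmod3,$$

and $Ax\in2\Gamma$ again. Together with the table of section I, this proves (iii).

## III. Explanation of the forbidden defects

In this section $n$ may be any multiple of 4. We show that *a saturated ensemble of defect $r\ge1$ gives rise to a unimodular lattice in $\mathbb R^r$ with no vector of length one.*

Recall that a lattice $\Lambda$ is integral if it is contained in its dual $\Lambda^*$, and unimodular if $\Lambda=\Lambda^*$. A vector $w\in\Lambda$ is characteristic if $y\cdot w\equiv y\cdot y\pmod2$ for all $y\in\Lambda$. Besides Witt's cancellation theorem, we use two classical facts.

- A unimodular lattice in $\mathbb R^r$ has characteristic vectors, and they satisfy $w\cdot w\equiv r\pmod8$ [10].
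- A unimodular lattice in $\mathbb R^r$, $r\le13$, is isometric to $\mathbb Z^r$, $E_8\oplus\mathbb Z^{r-8}$ or $D_{12}^+\oplus\mathbb Z^{r-12}$ [11].

By the second fact, every unimodular lattice whose dimension is in $E$ has a unit vector, so our claim implies (i). The use of quadratic forms in completion problems goes back to Hall and Ryser [12], and is the method of [3,4].

Let the rows of $B$ form an orthogonal basis of $\ker A$, each of squared length $n$. Then $A^TA+B^TB=nI$. Call $c_j$ and $w_j$ the columns of $A$ and $B$, and note that $w_j\cdot w_j=r$.

The rational space $V=B\mathbb Q^n$ has dimension $r$, and the vectors $(c_j,w_j)$ form an orthogonal basis of $\mathbb Q^k\oplus V$ with squared lengths $n$. The space $\mathbb Q^n$ also has such a basis: write $n$ as a sum of four squares and use $n/4$ copies of the corresponding quaternion matrix. By Witt cancellation, $V$ is isometric to $\mathbb Q^r$, so it contains a unimodular lattice $L_0$.

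Now define

$$L=\Big\{Bx/2:\ x\in\mathbb Z^n,\ \sum_j x_j\text{ even}\Big\}.$$

This lattice contains $w=w_1$ and all $(w_j-w)/2$. For such vectors $x$ and $x'$, the vectors $Ax/2$ and $Ax'/2$ have integer entries, and

$$\frac{Bx}2\cdot\frac{Bx'}2=\frac n4\,x\cdot x'-\frac{Ax}2\cdot\frac{Ax'}2 .\tag{3}$$

Thus $L$ is integral. For $y=Bx/2$, equation (3) with $x'=x$ and with $x'=2e_1$ shows that both $y\cdot y$ and $y\cdot w$ have the parity of the sum of the entries of $Ax/2$. So $w$ is characteristic in $L$.

The lattice $\Lambda=L+(L_0\cap L^*)$ is unimodular, because

$$\Lambda^*=L^*\cap(L_0+L)=(L^*\cap L_0)+L .$$

If $w$ is not characteristic in $\Lambda$, we pass to a neighbour in Kneser's sense. Let $w+h$ be characteristic in $\Lambda$, and let $\Lambda_0$ consist of the $y\in\Lambda$ with $y\cdot h$ even. This sublattice has index two. It is the set where $y\cdot y\equiv y\cdot w\pmod2$, so it contains $L$. The first classical fact gives

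$$h\cdot h+2h\cdot w\equiv0\pmod 8.\tag{4}$$

As $w\in\Lambda_0$, it follows that $4\mid h\cdot h$. Hence $\Lambda_0+\mathbb Z\,h/2$ is integral and contains $\Lambda_0$ with index two, which makes it unimodular. The additive function $y\mapsto y\cdot y+y\cdot w \bmod 2$ vanishes on $\Lambda_0$, and at $h/2$ by (4). In all cases, we have a unimodular lattice that contains $L$ and in which $w$ is characteristic.

Suppose that this lattice contains a unit vector $y$. Then $y\cdot w$ is odd, and so is every $y\cdot w_j$, since $w_j-w\in2L$. The squares of these $n$ odd numbers add up to $|B^Ty|^2=n$. They are therefore all $\pm1$, and $B^Ty$ is a strategy in $\ker A$. This proves the claim.

## IV. Realization of the other defects

We now show that *each fixed $r\notin E$ is the defect of a saturated ensemble for all large $M$.* One value of $M$ is enough. Indeed, if $K$ is a Hadamard matrix, the ensemble

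$$\begin{pmatrix}A&A\\K&-K\end{pmatrix}$$

has kernel $\{(y,y):y\in\ker A\}$.

A small change in this doubling removes strategies from the kernel. Write $\langle x,y\rangle=x\cdot y/n$ for the overlap of two vectors. Call *half strategy* a vector $z$ with entries $0,\pm1$ and $\langle z,z\rangle=1/2$, and let

$$R_zy=y-4\langle y,z\rangle z$$

be the associated reflection. Suppose that $z\in\ker A$. By permuting and negating columns, we can choose $K$ so that its first two rows differ by $2z$. Then $KR_z$ is simply $K$ with these two rows exchanged. Since $AR_z=A$, the matrix

$$\begin{pmatrix}A&A\\KR_z&-K\end{pmatrix}\tag{5}$$

is an ensemble, with kernel $\{(y,R_zy):y\in\ker A\}$. Iterating leads to a criterion.

*Let $Z\subset\ker A$ be a set of half strategies that is invariant under all $R_z$, $z\in Z$. If no strategy $y\in\ker A$ satisfies*

$$\langle y,z\rangle\in\{0,\pm1/2\}\quad\text{for all }z\in Z,\tag{6}$$

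*then for some larger memory there is a saturated ensemble with the defect of $A$.*

To see this, list $Z$ as $z_1,\dots,z_q$, and put $f_0(y)=y$ and $f_j(y)=\big(f_{j-1}(y),f_{j-1}(R_{z_j}y)\big)$. Each block of $f_j(y)$ is the image of $y$ under a product of these reflections. Thus $f_j$ preserves overlaps and sends $Z$ to half strategies. Applying (5) successively with $f_0(z_1),f_1(z_2),\dots$ gives an ensemble with kernel $f_q(\ker A)$. If $f_q(y)$ is a strategy, then so are its blocks $y$ and $R_zy$ for all $z\in Z$. Their difference $4\langle y,z\rangle z$ has entries $0,\pm2$, which is (6).

Let us first treat $r=15$. Take $n=16$, and let $A$ consist of the constant strategy. Let $h_1,\dots,h_{16}$ be the rows of the Hadamard matrix $(J-2I)\otimes(J-2I)$, where $J$ has order 4. They all have sum 4, so the half strategies $(h_i-h_j)/2$ lie in $\ker A$. They form an invariant set $Z$, because the reflections permute the $h_i$.

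A strategy $y=\sum\eta_ih_i$ in $\ker A$ has $\sum\eta_i=0$ and $\sum\eta_i^2=1$. Under (6), the $\eta_i$ take two values differing by one. If one of these is taken $j$ times, then $\sum\eta_i^2=j(16-j)/16$, which is never 1. So the defect 15 occurs.

All the remaining positive defects come from a single construction. Consider the orthogonal vectors

$$g_1=(0,1,1,1),\quad g_2=(1,0,1,-1),\quad g_3=(1,-1,0,1),\quad g_4=(1,1,-1,0).$$

A *cell* is a string of seven bits $s=(\omega,\xi)$, with $\omega\in\{\pm1\}^4$ and $\xi\in\{\pm1\}^3$. Define

$$\phi_i(s)=\tfrac12(g_i\cdot\omega+\xi_i),\qquad i=1,2,3 .$$

These linear forms are orthonormal and take the values $0,\pm1,\pm2$. Any one of them involves 4 bits, any two involve 6, and the three involve 7.

The four odd numbers $g_i\cdot\omega$ have squares adding up to 12, so exactly one of them is $\pm3$. Its index is the *label* $\lambda(s)$. Note that $|\phi_i(s)|=2$ forces $\lambda(s)=i$. The *parity* $\pi(s)$ is $(\phi_1,\phi_2,\phi_3)$ modulo 2. Fixing it amounts to fixing the three signs in

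$$\xi_i=\pm\prod_{j\ne i}\omega_j .\tag{7}$$

Label and parity thus divide the cells into 32 classes of four cells, each invariant under $s\to-s$.

We take as histories the sequences of $m$ cells $(s^1,\dots,s^m)$ that have a common parity and satisfy $\lambda(s^{v+1})\equiv\lambda(s^v)+1\pmod4$. There are $n=32\cdot4^m$ of them, and each $s^v$ is uniformly distributed over the 128 cells. Each bit $s^v_a$ is a function of the history, that is, a strategy.

These $7m$ strategies are rows of a common Hadamard matrix. Indeed, put $\epsilon_v=s^v_1$ and $\bar s^v=\epsilon_vs^v$. The set of histories becomes a product $\{\pm1\}^m\times\Omega$, with coordinates $\epsilon$ and $\bar s$. For a given $v$, the cell $\bar s^v$ takes each of its 64 values equally often. So $\Omega$ can be identified with a hypercube having $\bar s^v_2,\dots,\bar s^v_7$ among its coordinates. Multiply the monomials on this hypercube by $\epsilon_v$; the products include the seven bits of $s^v$. Do this for every $v$, and multiply each of the other monomials in $\epsilon$ by the rows of any Hadamard matrix on $\Omega$. This gives $n$ orthogonal strategies.

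Now divide the indices $v$ into groups of at most four consecutive ones. Give each $v$ a nonempty set $C_v\subset\{1,2,3\}$, in such a way that any $i$ appearing in a group appears there at least twice. Remove from the Hadamard matrix all the bits involved in the functions $\phi_i^v=\phi_i(s^v)$, $i\in C_v$. The remaining rows form $A$, and the removed bits span $\ker A$. Let

$$Z=\big\{(\phi^v_i-\phi^{v'}_i)/2:\ v\ne v'\text{ in the same group},\ i\in C_v\cap C_{v'}\big\}.$$

The two terms of such a difference have the same parity. They cannot both have modulus 2, because the labels within a group are distinct. Since the $\phi_i^v$ are orthonormal, $Z$ consists of half strategies. Each reflection exchanges two of the $\phi^v_i$ and fixes the others, so $Z$ is invariant.

It remains to find the strategies in $\ker A$. Write one as $y=\sum_vy_v$, with $y_v$ linear in $s^v$. Once the class of $s^1$ is fixed, the cells vary independently in their classes. Each $y_v$ is odd, and $y$ takes only two values, so exactly one $y_v$ is not identically zero there. Consequently, on each class of cells, $|y_v|$ is constant and equal to 0 or 1.

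A linear form with values $0,\pm1$ on the whole hypercube has coefficients in $\frac12\mathbb Z$, whose moduli add up to at most one. So $y_v$ is $0$, $\pm s_a$ or $(\pm s_a\pm s_b)/2$ with $a\ne b$. In the last case, $s_as_b$ would be constant on every class. But at fixed parity, by (7), $s_as_b$ is up to sign a monomial in $\omega$ that contains some $\omega_i$. Reversing $\omega_i$ preserves the label $i$, since the $i$-th entry of $g_i$ is zero. This excludes the last case.

Thus $y$ is a single removed bit, up to sign. It has coefficient $\pm1/2$ in some $\phi^v_i$ with $i\in C_v$, hence overlap $\pm1/4$ with some $z\in Z$. Condition (6) fails, and the criterion applies.

The following groups are admissible. Each is given by the list of its sets $C_v$.

| group | bits removed | group | bits removed |
|---|---|---|---|
| 1, 1 | 8 | 12, 12, 12 | 18 |
| 12, 12 | 12 | 123, 12, 13 | 19 |
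| 123, 123 | 14 | 123, 123, 123 | 21 |
| 123, 12, 3 | 17 | 123, 12, 12, 3 | 23 |

Adding copies of the first group yields the defects 8, 12, 14 and every $r\ge16$. With 0 and 15, these are all the defects outside $E$.

## V. Intermediate sizes

Section I deals with a fixed size and section IV with a fixed defect. The lock modulo 5 fills the whole range between them.

Let $\mathcal K_M$ be the set of sizes of the ensembles of memory $M\ge2$ that are locked modulo 5. It contains $2^M$, since a Hadamard matrix of this order is invertible modulo 5. If $A$ and $A'$ are locked, then so is

$$\begin{pmatrix}A&A\\A'&-A'\end{pmatrix}.$$

Indeed, with $v=(1,1,1,0,\dots,0)$, its rows generate $(v,v)$ and $(v,-v)$ modulo 5, hence $(v,0)$. Therefore

$$\mathcal K_M+\mathcal K_M\subset\mathcal K_{M+1}.\tag{8}$$

By section I, there is an $M_1$ such that $\mathcal K_M$ contains all the integers of $[50,100]$ when $M\ge M_1$. Put $n_1=2^{M_1}$ and $q=2^{M-M_1}$, and suppose that $q\ge n_1$.

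For $0\le i\le M-M_1$, adding $2^i$ elements of $\mathcal K_{M-i}$ shows by (8) that $\mathcal K_M$ contains the integers of $[50\cdot2^i,100\cdot2^i]$. These intervals cover $[50,100q]$.

Next, add $q$ elements of $\mathcal K_{M_1}$, of which $b$ lie in $[50,100]$ and the others equal $n_1$. One obtains all the integers of

$$[\,n-b(n_1-50),\ n-b(n_1-100)\,].$$

For $n_1\le b\le q$, consecutive intervals overlap, and together they cover $[50q,\,n-n_1^2]$.

Every size from 50 to $2^M-n_1^2$ therefore occurs. The defects smaller than $n_1^2$ are finitely many, and section IV realizes those outside $E$ when $M$ is large. This proves (ii).

## VI. Extension to other numbers of histories

When the information is supplied from outside, the number $n$ of histories need not be a power of two. Statement (i) still holds for every multiple of 4, as shown in section III.

The bounded size in (iii), on the contrary, depends on the arithmetic of $n$. For a given $k$, only finitely many lattices $\Gamma$ can appear in section II. If $n/2$ is a multiple of all their indices, the first row $x$ of $A$ satisfies $Ax=ne_1\in2\Gamma$. The first two paragraphs of that section then show that no ensemble of size $k$ is saturated when such an $n$ is large. Hence the size of the smallest saturated ensemble is unbounded as $n$ runs over all multiples of 4.

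## VII. Conclusion

For large $M$, knowing that an ensemble of uncorrelated strategies is saturated says almost nothing about its size. From 50 on, every size occurs except eleven, and these are dictated by unimodular lattices of dimension at most 13. The $2^M$ elements of the ensemble in [1] are thus a property of the largest ensembles only. The same requirement that nothing can be added is also met by ensembles of at most 16 strategies.

Two points remain open. We have given no explicit value of $M$ beyond which (ii) and (iii) hold. Among the sizes from 8 to 49, we have shown only that those congruent to $2^M$ modulo 9 occur, so the exact smallest size is undetermined when $M\not\equiv3\pmod6$.

## Appendix A

We prove that (2) has an integer solution if $4\mid n$ and (1) holds. Put $x_i=(1-c(i))/2\in\{0,1\}$. Polynomials are taken multilinear in $x$, and are called *integer* if their coefficients are integers. For an integer $\tau$, let $\ell=u\cdot x-\tau$. If $2\tau\equiv\sum u_i\pmod{p^2}$, then $2\ell\equiv-u\cdot c\pmod{p^2}$, and $\mathcal C$ is the set where $p\mid\ell$.

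We first describe, for arbitrary $\tau$, the real polynomials $Q$ of degree at most two that take integer values wherever $p\mid\ell$. Call $x_i$ a *unit variable* if $u_i=1$. There are $\beta\ge3p-1$ of them. Call *move* a vector $d\in\{0,\pm1\}^k$ with $p\mid u\cdot d$.

Suppose that one move, or two moves with disjoint supports, leave at least $p-1$ unit variables untouched. These variables can be adjusted so that $p\mid\ell$ at both ends of the move, or at the four corners of the pair. The corresponding first or second difference of $Q$ is then an integer. This applies to all the moves below.

(a) *If $Q$ is affine, then $Q=R+a\ell/p$, with $R$ integer affine and $a\in\mathbb Z$.*

The moves $e_i-e_j$ show that the coefficients of the unit variables agree modulo 1. A move made of $p$ unit variables shows that their common value is some $a/p$. If $u_i=3$, the move $e_i$ minus three unit variables shows that the coefficient of $x_i$ is $3a/p$ modulo 1. So $Q-a\ell/p$ has integer linear coefficients, and its constant term is then an integer too.

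(b) *In general,*

$$Q=P+R\,\ell/p+a\,\ell^2/p^2,\tag{9}$$

*with $P$ integer of degree at most two, $R$ integer affine and $a\in\mathbb Z$.*

Suppose first that all variables are unit variables, and let $q_{ij}$ be the coefficient of $x_ix_j$ modulo 1. The pairs of moves $e_i-e_1$ and $e_h-e_{h'}$ show that $\gamma_i=q_{ih}-q_{1h}$ does not depend on $h\notin\{1,i\}$. Set $\gamma_1=0$. For distinct $i,j\neq1$ we have $q_{ij}=q_{1j}+\gamma_i=q_{1i}+\gamma_j$. It follows that

$$q_{ij}=\gamma+\gamma_i+\gamma_j\qquad\text{for all }i\ne j,$$

with a constant $\gamma$. Pairing $e_i-e_1$ with a move made of $p$ unit variables gives $p\gamma_i=0$. Pairing two moves of the latter kind gives $p^2\gamma=0$, so $\gamma=2a/p^2$ modulo 1 for some integer $a$. Subtracting $\ell\sum\gamma_ix_i+a\ell^2/p^2$ and an integer polynomial from $Q$ leaves an affine function, to which (a) applies.

The general case follows by induction on the number of entries 3. Let $u_k=3$. Write $Q|_{x_k=0}$ in the form (9), and subtract from $Q$ the same expression with the full $\ell$. The remainder is $x_kQ_1$, where $Q_1$ is affine in the other variables and takes integer values wherever $p$ divides $\ell|_{x_k=1}$. By (a), $x_kQ_1=x_kR+ax_k\ell/p$, which has the form (9).

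(c) A point belongs to a discrete subgroup of a real vector space if every linear form that is integer on the subgroup is integer at that point. We must therefore show that, if a quadratic form $Q(c)=c^TSc$ takes integer values on $\mathcal C$, then

$$F(Q)=n\overline Q-\frac12\sum_{j=1}^t\big[Q(c_j)+Q(-c_j)\big]$$

is an integer. The bar is the uniform average on the hypercube, so that $\overline Q=\operatorname{tr}S$.

Choose $2\tau\equiv\sum u_i\pmod{p^2}$. By (9), $p^2Q$ is an integer polynomial of degree at most two, and its average lies in $\frac14\mathbb Z$. Since $4\mid n$ and $Q(-c)=Q(c)$, the number $p^2F(Q)$ is an integer.

To see that $p^2$ divides it, we may compute in $\mathbb Z[1/2]$, applying $F$ term by term to $p^2P+pR\ell+a\ell^2$ and replacing $\ell$ by $-u\cdot c/2$. It suffices to note that $F(u\cdot c)=0$ and that, by (1),

$$F\big((u\cdot c)\,c\big)=\sum_j(n-u\cdot c_j)\,c_j\equiv0\pmod p,$$

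$$F\big((u\cdot c)^2\big)=\sum_j(u\cdot c_j)(n-u\cdot c_j)\equiv n\,(tn-u\cdot u)\equiv0\pmod{p^2}.$$

## Appendix B

Let $k\le7$, and let $\mu$ be a probability on $\{\pm1\}^k$ with $\sum_c\mu(c)\,cc^T=I$. We determine the elements of odd order in the group of all $\theta\in(\mathbb R/\mathbb Z)^k$ such that $\theta\cdot c=0$ on the support of $\mu$. Their entries are represented in $(-1/2,1/2)$.

(a) Let $\theta$ have odd order $q$. On the support, $\theta\cdot c$ is an integer with the parity of $\sum_i q\theta_i$, and its mean square is $|\theta|^2$. If this parity is odd, then $|\theta|^2\ge1$. If it is even, then $(\theta\pm e_i)\cdot c$ is odd, so $|\theta\pm e_i|^2\ge1$. In both cases

$$|\theta|^2\ge2\|\theta\|_\infty .\tag{10}$$

In particular, $\|\theta\|_\infty\ge2/7$ unless $\theta=0$.

(b) Let $\theta$ have odd prime order $p$, and put $\kappa=1-p^{-2}$. Over the $p$ multiples of $\theta$, a nonzero entry has mean square $\kappa/12$ and mean modulus $\kappa/4$. By (10), the mean of $\|\cdot\|_\infty$ is at most $7\kappa/24$.

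Suppose that two nonzero entries satisfy $\theta_1\ne\pm\theta_2$. The quantity $\delta=\big||\theta_1|-|\theta_2|\big|$ is the distance to $\mathbb Z$ of $\theta_1+\theta_2$ or of $\theta_1-\theta_2$. Over the $p-1$ nonzero multiples, it is therefore a positive multiple of $1/p$ and takes each value at most four times. Its $i$-th smallest value is at least $i/(4p)$, so its mean over all $p$ multiples is at least

$$\frac{p-1}{8p}>\frac{\kappa}{12}.$$

The mean of $\max(|\theta_1|,|\theta_2|)=(|\theta_1|+|\theta_2|+\delta)/2$ then exceeds $7\kappa/24$, which is impossible.

Hence all nonzero entries agree up to sign, and some multiple has $\|\cdot\|_\infty=1/p$. This forces $p=3$, and (10) requires at least six nonzero entries. With seven, the parity in (a) would be odd, whereas $|\theta|^2=7/9<1$. So there are exactly six.

(c) Two independent elements of order 3 would have eight nonzero combinations, with 48 nonzero entries in all. Each of the $k\le7$ coordinates contributes at most six, so this cannot happen.

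(d) An element $\theta$ of order 9 would have six entries of order 9, by (b) applied to $3\theta$, and at most one further entry, of order 1 or 3. Then

$$|\theta|^2+|2\theta|^2+|4\theta|^2\le\frac{6(1+4+16)+27}{81}<2,$$

where the multiples are reduced modulo 1. For each of these three elements, $\|\cdot\|_\infty$ is a multiple of $1/9$ not less than $2/7$, hence at least $1/3$. By (10) the same sum is at least 2, a contradiction.

The elements of odd order thus form either the trivial group, or a group of order 3 generated by a vector with exactly six nonzero entries, as used in section II.
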